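# Shadowing by Zero Temperature Dynamics and Optimization by Descent in the SK-Spin-Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single spin flip dynamics at zero temperature never raises the energy. It is asked whether this is the only restriction on its macroscopic evolution once the order of the updates is left free. For the Sherrington-Kirkpatrick model in zero field, with sub-Gaussian couplings such as $\pm1/\sqrt N$, the answer is yes. With high probability, every trajectory of $O(N)$ flips whose energy never rises by more than $o(N)$ is followed, within Hamming distance $\epsilon N$, by a trajectory of $O(N)$ strictly downhill flips. The time dependent local field distribution is reproduced along with it. For Gaussian couplings the downhill trajectory can be computed in polynomial time, and its ends can be prescribed under explicit conditions on the energy. A suitably ordered quench from the fully magnetized state then matches, up to $\epsilon N$, the energy found by any polynomial algorithm. Under the hypothesis of full replica symmetry breaking it comes arbitrarily close to the ground state energy per spin.

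**PACS.** 75.10.Nr – 05.70.Ln – 02.60.Pn

## 1 Introduction and Summary

Relaxation in a rough energy landscape is commonly pictured as an interplay of descent and activation. A system at zero temperature can only go down and gets trapped, while a heated or shaken system crosses barriers and gets further. Horner [1] compared such procedures in the Sherrington-Kirkpatrick (SK) model [2] by following the energy and the distribution $P(k,t)$ of local fields. In his simulations a quench and a greedy algorithm stop near $E/N=-0.729$. Tapping and annealing come close to the ground state value $-0.763$. In each case small fields are depleted, in conflict with the flat measure of Edwards [3,4].

A quench has two ingredients. One is a rule, which forbids flips that raise the energy. The other is the order in which the spins are visited. The present paper asks how much of the behavior of a quench is due to the rule alone. *Which trajectories, and which time dependent local field distributions, can be produced at zero temperature if the order is free?* The energy has to decrease. Many further constraints might be expected, since only unstable spins can move and at low energy there are few of them.

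The order is known to matter. Parisi [5] observed that a reluctant algorithm, which always takes the smallest available gain, ends lower than a greedy one. Erba et al. [6] found its final energy numerically compatible with the ground state, see also [7]. Exact equations are available for a bounded number of sweeps in fixed order, with updates in small blocks [8]. The ground state algorithms of [9,10,11] move continuous magnetizations and round them at the end. In evolutionary biology monotone paths are studied under the name of accessible paths. The results reviewed in [12] concern the existence of such a path between given points, whereas the question here concerns whole trajectories. Extensive barriers do exist in the SK-model [13].

Section 2 contains the definitions and the precise statements. Section 3 constructs a single site process which flips only downhill, although its mean follows a prescribed curve. Section 4 realizes this process in the SK-model. Trajectories are treated in Section 5, prescribed ends in Section 6 and optimization in Section 7. Properties of the coupling matrix are derived in Appendix A, and Appendix B deals with non-Gaussian couplings.

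The results, which hold with high probability, can be summarized as follows.

On time scales of $O(1)$ flips per site, monotonicity of the energy is the only macroscopic constraint. Every trajectory without an extensive rise of the energy is shadowed, to any fixed accuracy, by a zero temperature trajectory starting nearby. This holds for all trajectories simultaneously, at all energies and for all sub-Gaussian couplings.

For Gaussian couplings, even extensive rises such as those caused by tapping are not needed to reach a metastable state. It suffices that a trajectory of linear length leads there and stays below its initial energy by a linear margin.

Again for Gaussian couplings, the order can be computed in polynomial time. Forbidding uphill flips therefore costs a polynomial algorithm nothing in energy per spin.

The orders constructed here depend on the couplings and on the trajectory to be followed. Nothing is claimed about the typical outcome of a random order or of the reluctant algorithm.

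## 2 SK-model and zero temperature dynamics

The energy is defined on the solid cube $[-1,1]^N$ by
$$H(x)=-\tfrac12\langle x,Jx\rangle,\qquad Q(x)=-H(x)/N. \tag{1}$$
The corners $\sigma\in\{\pm1\}^N$ are the configurations. The matrix $J$ is symmetric with zero diagonal. The variables $\sqrt N J_{ij}$, $i<j$, are independent, with a fixed sub-Gaussian law of mean 0 and variance 1. As in [1], put $k_i=\sigma_i(J\sigma)_i$. Flipping spin $i$ changes $H$ by $2k_i$, and $\sigma$ is *metastable* if all $k_i\ge0$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm. The vector $y_E$ is $y$ set to zero outside $E$, and $y_\pm\ge0$ are the positive and negative parts. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

### 2.1 Paths, descents and results

A *path* is a sequence of configurations $\sigma^t$ in which each step flips at most one spin. Its *rise* is $\max_{s\le t}[H(\sigma^t)-H(\sigma^s)]$. A *descent* is a path in which each step flips a spin with $k_i<0$. One path *$\epsilon$-shadows* another if the two can be traversed together, from start to end and without going back, at Hamming distance at most $\epsilon N$.

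A *$C$-bundle* is a family of at least $e^{-CN}N^\ell$ descents with common ends and common length $\ell\le CN$. The notation $\sigma\Rightarrow_C\sigma'$ means that there is a $C$-bundle from $\sigma$ to $\sigma'$. Zero temperature Glauber dynamics selects a random site at each step. Started at $\sigma$, it follows some descent of the bundle with probability at least $e^{-CN}$. Bundles can be concatenated, and their constants add.

**Theorem 1.** *For all $\epsilon,L>0$ there are $\epsilon',C>0$ such that w.h.p. the following holds. Every path with at most $LN$ steps and rise at most $\epsilon'N$ is $\epsilon$-shadowed by all descents of some $C$-bundle.*

The condition on the rise is necessary. If $\|J\|\le3$, two configurations at distance at most $\epsilon N$ differ in energy by at most $6\sqrt\epsilon N$. A path $\epsilon$-shadowed by a descent therefore has rise at most $12\sqrt\epsilon N$.

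The same two configurations have similar local field distributions. If $|f|\le1$ and $f$ is 1-Lipschitz in $k$, their values of $N^{-1}\sum_if(\sigma_i,k_i)$ differ by at most $2\epsilon+6\sqrt\epsilon$. The descent thus reproduces the spin resolved distributions $P_\pm(k,t)$ of [1], up to this error and a change of the time variable. The theorem applies, for example, to an equilibrium Glauber trajectory of bounded duration at any temperature at which the energy per spin concentrates.

**Theorem 2.** *Let the couplings be Gaussian. For all $\epsilon,L>0$ there is $C$ such that w.h.p. the following holds for all $\sigma$ and all $\sigma^*$ with $H(\sigma^*)\le-0.23N$, a class which contains every metastable state. Suppose that either*

*(a) $H(\sigma)\ge-N/6$, or*

*(b) some path from $\sigma$ to $\sigma^*$, with between $\epsilon N$ and $LN$ steps, obeys $H(\sigma^t)\le H(\sigma)-\epsilon t$ for all $t$.*

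*Then $\sigma\Rightarrow_C\sigma'$ for some $\sigma'$ within distance $\epsilon N$ of $\sigma^*$. If $\sigma^*$ is metastable, one can take $\sigma'=\sigma^*$.*

The path in (b) may have an extensive rise. By (a), the weights given to a metastable state by a quench from the fully magnetized state and by the Edwards measure differ at most by a factor $e^{O(N)}$.

Running times below refer to real arithmetic with Gaussian and uniform samples, matrix diagonalization, and finitely many stored constants independent of $N$.

**Theorem 3.** *Let the couplings be Gaussian. A descent as in Theorem 1 or 2 can be computed w.h.p. in polynomial time from $J$ and the given path or ends. If some polynomial algorithm finds w.h.p. a configuration of energy at most $eN$, then for each $\epsilon>0$ a polynomial algorithm finds w.h.p. a descent of at most $C(\epsilon)N$ flips from the fully magnetized state to energy at most $(e+\epsilon)N$.*

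### 2.2 Downhill polygons

The following properties hold w.h.p., see the appendices.

- **(J1)** $\|J\|\le3$.
- **(J2)** $\|J_{EE}\|\le C_0(|E|/N)^{1/3}$ for every set $E$ of sites. The same bound holds for the part of $J_{EE}$ below the diagonal, in any ordering of $E$.
- **(J3)** Fix $m$ and $\zeta>0$. For any configurations $\rho_0,\dots,\rho_m$ there is a configuration $z$ with $Q(z)\ge0.63$ and $|\langle z,J\rho_r\rangle|\le\zeta N$ for all $r$.

For Gaussian couplings three more are used.

- **(J4)** There is $c>0$ such that $Q(\sigma)<0.23$ implies $\sum_i(k_i)_-\ge cN$.
- **(J5)** For each $s>0$ there is $b>0$ such that every configuration has at most $sN$ sites with $|k_i|<b$.
- **(J6)** For each $u>0$ there is $c>0$ such that $\|(J\lambda)_U\|_1\ge c\sqrt N\|\lambda\|$ whenever $|U|\ge uN$ and $\lambda$ has at most $cN$ nonzero entries.

A polygon $v_0,\dots,v_m$ in the solid cube is called *$\gamma$-downhill* if
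$$\langle v_{r+1}-v_r,Jx\rangle\ge\gamma N\qquad\text{for all } r \text{ and all } x\in[v_r,v_{r+1}]. \tag{2}$$
This constrains only the total energy. Individual coordinates may move against their fields. All three theorems rest on the next statement, which is proved in Sections 3 and 4.

**Proposition 4.** *Fix $m$ and $\gamma>0$. There is $K_0$ such that for all $K\ge K_0$ and $0<\theta\le1/K_0$ the following holds w.h.p., with some constant $C$. Let a $\gamma$-downhill polygon with $m$ segments, a configuration $\sigma$ and a set $B_*$ of at most $N/K$ sites be given. Then there are a set $B\supset B_*$ with $|B|\le3N/K$ and a $C$-bundle whose descents agree with $\sigma$ on $B$ throughout. Each of them can be traversed together with the polygon so that the current configuration $\rho$ and the current point $x$ obey*
$$\|(\rho-x)_{B^c}\|_1\le N-\|x\|^2+4\theta N. \tag{3}$$

## 3 Single site process

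In Sections 3 and 4 the parameters $m,\gamma,K,\theta$ are fixed. Let $\Lambda$ be a large multiple of $m$ and put
$$\eta=\Lambda^{-10},\qquad\delta=\eta^4,\qquad n=\Lambda/\delta .$$
Constants $c,C$ may depend on the fixed parameters. They depend on $\Lambda$ only if this is indicated. A quantity is *negligible* if it is uniformly smaller than every power of $\eta$.

A *script* consists of a set $B$ with $|B|\le N/2$ and vectors $x_t,a_t$, $0\le t\le n$, which are linear in $t$ on $m$ equal intervals. It has to satisfy the following conditions.

- On $B$, $x_t$ is constant in $t$ with values $\pm1$, and $a_t=0$.
- Outside $B$, $|x_{t,i}|\le1-\theta$ and $|a_{t,i}|\le K$.
- $\langle x_{t+1}-x_t,a_t\rangle\ge\gamma mN/(2n)$.
- At the ends of the $m$ intervals all entries lie in $\eta^{50}\mathbb Z$.

Later $a_t$ will approximate $Jx_t$, but a script does not refer to $J$. There are at most $e^{C_\Lambda N}$ scripts. One of them is fixed in this section.

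### 3.1 Construction

To each site $i$ belongs a process $S_t=\pm1$, with expectation denoted by $\mathbb E_i$. Put $\overline{\mathbb E}=N^{-1}\sum_i\mathbb E_i$. On $B$ let $S_t=x_{0,i}$. Outside $B$ the spin feels the field $h_t=a_{t,i}+Z_t$. Here $Z$ is a centered Gaussian process with the self-consistent covariance
$$\Gamma_{st}=N^{-1}\sum_i\mathrm{Cov}_i(S_s,S_t). \tag{4}$$
Since $S_t$ will depend on $Z$ only through $Z_0,\dots,Z_{t-1}$, this is a recursive definition.

Let $\chi(h)=\eta^{-1}\mathrm{sgn}(h)\,\mathbf 1\{\eta\le|h|\le2\eta\}$, and let $\phi\ge0$ be a tent function with support $[\gamma/20,\gamma/10]$. Set $D_t=0$ on $B$. Outside $B$ define
$$D_t=\delta\chi(h_t)+\frac1n\psi_{t,i}(h_t),\qquad
\psi_{t,i}(h)=\frac{(d_++\omega_t)\,\phi(h)}{\mathbb E_i\phi(h_t)}-\frac{(d_-+\omega_t)\,\phi(-h)}{\mathbb E_i\phi(-h_t)},$$
where $d=n(x_{t+1,i}-x_{t,i})-\Lambda\,\mathbb E_i\chi(h_t)$. The term $\chi$ flips spins in very small fields and randomizes the configuration at little cost in energy. The term $\psi$ steers the mean.

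The number $\omega_t\ge0$ is chosen so that the second of the identities
$$\mathbb E_iD_t=x_{t+1,i}-x_{t,i},\qquad\overline{\mathbb E}[D_tZ_t]=0 \tag{5}$$
holds. The first holds by the choice of $d$. Given the first, the second is the energy balance $\overline{\mathbb E}[D_th_t]=\langle x_{t+1}-x_t,a_t\rangle/N$.

Such an $\omega_t$ exists. It is seen below that $\theta/8\le\Gamma_{tt}\le1$. Hence $\mathbb E_i\phi(\pm h_t)\ge c$, $c\le\mathbb E_i|\chi(h_t)|\le C$, $|\mathbb E_i\chi(h_t)|\le C\eta$ and $|d|\le3m$. At $\omega_t=0$,
$$n\overline{\mathbb E}[D_th_t]\le C\Lambda\eta+0.3\gamma m<\gamma m/2 .$$
The left side is affine in $\omega_t$ with slope at least $\gamma/20$, and its required value lies in $[\gamma m/2,2mK]$. Thus $0\le\omega_t\le C$, and $|\psi|,|\psi'|\le C$.

Let $\bar M_t=x_{0,i}+\sum_{s<t}D_s$. Let $\nu$ be the first time at which $|\bar M_t-x_{t,i}|>\theta/2$, and put $M_t=\bar M_{t\wedge\nu}$. As $|D_t|\le\theta/4$, one has $|M_t|\le1-\theta/4$ outside $B$.

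Draw $S_0$ with mean $x_{0,i}$, independently of $Z$. If $M_{t+1}-M_t$ is nonzero with sign $e$, *refresh* the spin to the value $e$ with probability
$$\pi_t=\frac{|M_{t+1}-M_t|}{1-eM_t},$$
using an independent coin. Otherwise keep it. Then $\mathbb E_i[S_t\mid Z]=M_t$, which gives the bound on $\Gamma_{tt}$ used above. Since $D_t$ has the sign of $h_t$ and vanishes for $|h_t|<\eta$, every flip is downhill:
$$S_{t+1}\ne S_t\quad\Longrightarrow\quad S_{t+1}h_t\ge\eta. \tag{6}$$

### 3.2 Decorrelation

Let $\mathcal F_s$ be generated by $Z_0,\dots,Z_s$, and put $V_{s,r}=\mathrm{Var}(Z_r\mid\mathcal F_s)$. The second assertion of the next lemma is a form of Berman's local nondeterminism [14].

**Lemma 5.** *For large $\Lambda$, uniformly in the script, $\mathbb P_i(\nu\le n)\le e^{-\Lambda^c}$ for $i\notin B$, and*
$$V_{s,r}\ge c\min\{(r-s)\delta,1\}\qquad(s<r). \tag{7}$$

*Proof.* Assume inductively that $\mathbb P_i(\nu<t)\le\eta^5$ for all $i\notin B$. It will be shown that (7) holds up to time $t$ and that $\mathbb P_i(\nu\le t)\le e^{-\Lambda^c}$, with constants independent of $t$. All times below are at most $t$. Put
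$$X_{s,r}=\delta\sum_{s\le q<r}|\chi(h_q)|,\qquad\Pi_{s,r}=\prod_{s\le q<r}(1-\pi_q).$$
The functions $\chi$ and $\psi$ never have opposite signs, and $\pi_q\ge|M_{q+1}-M_q|/2$. Therefore $\Pi_{s,r}\le e^{-X_{s,r}/2}$ on $\{\nu\ge t\}$.

*Step 1: fresh noise.* By (4),
$$V_{s,r}=\min_{\alpha}N^{-1}\sum_i\mathrm{Var}_i\Big(S_r-\sum_{q\le s}\alpha_qS_q\Big)\ge\overline{\mathbb E}\,\mathrm{Var}(S_r\mid Z,S_0,\dots,S_s).$$
Condition on $Z$. For one of the signs $e$, with probability at least $(1-\Pi_{s,r})/2$ there is a refresh in $[s,r)$ and the last one has value $e$. The event $S_s=-e$ has probability at least $\theta/8$. Given this event, $S_r=-e$ has probability at least $\theta/8$, because the chain is monotone in its initial value. It follows that
$$V_{s,r}\ge c_1\min_{i\notin B}\mathbb E_i[1-\Pi_{s,r}],\qquad c_1=\theta^2/64 .$$

Let $c_2>0$ be a lower bound for $\mathbb E_i|\chi(h_q)|$ and put $c_3=c_1c_2/8$. The claim is that $V_{s,r}\ge c_3\ell$ whenever $\ell=(r-s)\delta\le c_3/16$. Suppose this is known for smaller $r$. Since $\mathbb E_i[|\chi(h_{q'})|\mid\mathcal F_q]\le V_{q,q'}^{-1/2}$ for $q<q'$, the variable $X=X_{s,r}$ obeys
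$$\mathbb E_iX^2\le\big(\delta/\eta+4\sqrt{\ell/c_3}\big)\,\mathbb E_iX\le2\,\mathbb E_iX .$$
Hence $\mathbb E_i[1-e^{-X/2}]\ge\mathbb E_iX/4\ge c_2\ell/4$. This gives $V_{s,r}\ge c_1(c_2\ell/4-\eta^5)\ge c_3\ell$, which proves the claim. Longer lags follow because $V_{s,r}$ is nonincreasing in $s$. Thus (7) holds.

*Step 2: the term $\chi$ has little net effect.* The function $\chi$ is odd, so
$$|\mathbb E_i[\chi(h_r)\mid\mathcal F_s]|\le C\min\{\eta/V_{s,r},\,V_{s,r}^{-1/2}\}\le C\eta^{1/2}V_{s,r}^{-3/4}.$$
Let $A_r=\delta\sum_{q\le r}\chi(h_q)$. Expanding the square and using (7) gives
$$\mathbb E_i[(A_r-A_s)^2\mid\mathcal F_s]\le C\Lambda(\delta/\eta+C\Lambda\eta^{1/2})\le C\Lambda^{-3}=:\beta^2 .$$
The John-Nirenberg argument turns this into an exponential bound. For a stopping time $s$ and $r\ge s$ write
$$A_r-A_s=\mathbb E_i[A_t-A_s\mid\mathcal F_r]-\mathbb E_i[A_t-A_r\mid\mathcal F_r].$$
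By Doob's inequality, $\max_{r\ge s}|A_r-A_s|\ge4\beta$ has conditional probability at most $1/3$. The jumps of $A$ are smaller than $\beta$. Iteration gives $\mathbb P_i(\max_r|A_r|>\Lambda^{-1})\le e^{-c\sqrt\Lambda}$.

*Step 3: loss of memory.* Let $(r-s)\delta\ge\sqrt\Lambda$. The interval $[s,r)$ contains $b\ge\sqrt\Lambda/3$ consecutive blocks of $2/\delta$ steps, starting at times $s_j$. Let $X_j$ be the contribution of the second half of block $j$ to $X_{s,r}$. Let $\xi_j$ be the average of $\mathbb E_i[h_q\mid\mathcal F_{s_j}]^2$ over that half. By (7) and Jensen's inequality,
$$\mathbb E_i[X_j\mid\mathcal F_{s_j}]\ge ce^{-C\xi_j},\qquad\mathbb E_i[X_j^2\mid\mathcal F_{s_j}]\le C\,\mathbb E_i[X_j\mid\mathcal F_{s_j}].$$
Use $e^{-X/2}\le1-\alpha X+\alpha^2X^2/2$ with a small constant $\alpha$. This gives $\mathbb E_i[e^{-X_j/2}\mid\mathcal F_{s_j}]\le\exp(-ce^{-C\xi_j})$, and therefore
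$$\mathbb E_i\exp\sum_j\big(ce^{-C\xi_j}-X_j/2\big)\le1 .$$
The mean $\bar\xi$ of the $\xi_j$ is an average of squares of Gaussians with bounded mean and variance at most 1. Thus $\mathbb E_ie^{\bar\xi/4}\le C$. By convexity, $\sum_je^{-C\xi_j}\ge be^{-C\bar\xi}$. For every $y$ it follows that
$$\mathbb E_i\Pi_{s,r}\le\eta^5+Ce^{-y/4}+\exp(-cbe^{-Cy}).$$
Taking for $y$ a small multiple of $\log\Lambda$ gives $\mathbb E_i\Pi_{s,r}\le C\Lambda^{-c}$.

*Step 4: the term $\psi$ concentrates.* For $s\le r$,
$$\mathrm{Cov}_i(S_s,S_r)=\mathrm{Cov}_i(M_s,M_r)+\mathbb E_i[(1-M_s^2)\Pi_{s,r}].$$
Let $u_r$ be the largest standard deviation of $M_r$ over the sites, and put $\varrho_r^2=n^{-2}\sum_{q,s<r}|\Gamma_{qs}|$. Step 3 covers all but $O(n^2\Lambda^{-1/2})$ pairs of times. Hence
$$\varrho_r\le C\Lambda^{-c}+n^{-1}\sum_{s<r}u_s .$$
The sum $\Psi_r=n^{-1}\sum_{s<r}\psi_{s,i}(h_s)$ is a $C\varrho_r$-Lipschitz function of independent standard Gaussians. The Gaussian Poincaré inequality, Step 2 and the induction hypothesis give $u_r\le C\Lambda^{-c}+C\varrho_r$. Gronwall's lemma now yields $\varrho_r\le C\Lambda^{-c}$.

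By Gaussian concentration, $|\Psi_r-\mathbb E_i\Psi_r|>\theta/4$ has probability at most $2e^{-c\Lambda^c}$. By (5), $\bar M_r-x_{r,i}$ is the centered version of $A_{r-1}+\Psi_r$. Step 2 and a union bound over $r$ close the induction. ∎

Since $|\bar M_t|\le C\Lambda/\eta$, the difference $M_t-\bar M_t$ is negligible in $L^2$. Let $g$ be any linear combination of $Z_0,\dots,Z_n$ with variance 1. At each site $D_s$ is a function of $Z_s$, so (5) gives
$$\overline{\mathbb E}[D_sg]=\overline{\mathbb E}[D_sZ_s]\,\mathrm{Cov}(g,Z_s)/\Gamma_{ss}=0 .$$
Consequently
$$\mathbb E_iS_t-x_{t,i}\quad\text{and}\quad\overline{\mathbb E}[S_tg]\quad\text{are negligible.} \tag{8}$$
The second statement means that the Onsager reaction field is absent. A similar cancellation underlies orthogonal message passing [15]. Here it follows from the energy balance. Finally,
$$\mathbb P_i(S_{t+1}\ne S_t)\le\mathbb E_i|D_t|\le C_1\delta,\qquad\mathrm{Var}(Z_{t+1}-Z_t)\le4C_1\delta. \tag{9}$$

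## 4 From the single site process to descents

### 4.1 Realization for all scripts

A *plan* for a script is a sequence of configurations $S_0,\dots,S_n$, equal to $x_0$ on $B$, such that
$$|F_t|\le2C_1\delta N,\qquad\|S_t-x_t\|_1\le N-\|x_t\|^2+\theta N/2 .$$
Here $F_t$ is the set on which $S_t$ and $S_{t+1}$ differ. The *defect* of the plan is
$$\sum_{t<n}\sum_{i\in F_t}\sum_{s=t}^{t+1}\Big(\frac\eta2-S_{t+1,i}\,[a_s+J(S_s-x_s)]_i\Big)_+ . \tag{10}$$

**Lemma 6.** *For large fixed $\Lambda$, w.h.p. every script has a plan with defect at most $\eta^{45}N$.*

The proof uses Bolthausen's Gaussian conditioning [16], with outputs made exactly Gaussian as in Reeves [17], see also [11]. Uniformity is gained from many almost orthogonal replicas, an idea used by Subag [18].

*Proof.* The bound $\eta^{46}N$ is proved here for Gaussian couplings. Appendix B then gives the general case. Add an independent diagonal of variance $2/N$ to obtain a GOE matrix $\tilde J$. W.h.p. $\|\tilde J\|\le3$, and $\|(\tilde J-J)y\|\le4$ for all $y\in[-2,2]^N$.

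Fix a script, and let $(b_{ts})$ be the Cholesky factor of $\Gamma$. Make $R$ runs in succession. In a given run, let $V$ be the span of the vectors to which $\tilde J$ was applied in earlier runs, and put $W=V+\tilde JV$. Orthogonal projections are denoted by $\mathsf P$.

Draw the spins $S_{0,i}$ independently. Given $S_t$, put $Y_{t,i}=S_{t,i}-\mathbb E_iS_t$. Let $e_t$ be the normalized component of $Y_t$ orthogonal to $V,e_0,\dots,e_{t-1}$. If this component vanishes, take any unit vector orthogonal to them. Let $\mathsf P_t$ project on the span of $V,e_0,\dots,e_t$. With a fresh standard Gaussian vector $g_t'$ define
$$g_t=\sqrt N\,\mathsf P_t^\perp\tilde Je_t+\mathsf P_tg_t',\qquad Z_t=\sum_{s\le t}b_{ts}g_s .$$
Obtain $S_{t+1}$ by applying the rule of Section 3.1 at each site.

Given the past, the compression of $\tilde J$ to the orthogonal complement of the vectors already used is again GOE. So $g_t$ is a standard Gaussian vector independent of the past. The sites therefore carry independent versions of the processes of Section 3, and these are independent of earlier runs.

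Let $\zeta>0$ be small in terms of $\Lambda$. Call the run *good* if the following hold for all $s,t$.

1. $\|\mathsf P_WY_t\|\le\zeta\sqrt N$, $\|\mathsf P_tg_t\|\le\zeta\sqrt N$ and $|\langle e_t,\tilde Je_t\rangle|\le\zeta$.
2. The site averages of $Y_sY_t$, $g_sY_t$, $\mathbf 1\{S_t\ne S_{t+1}\}$, $|S_t-x_t|$ and $(|h_{t+1}-h_t|-\eta/2)_+$ are within $\zeta$ of their expectations.

Given the earlier runs, a run fails with probability at most $C_{R,\Lambda}e^{-c_\Lambda N}$, where $c_\Lambda$ does not depend on $R$. For $\mathsf P_WY_t$ this follows from Hoeffding's inequality and a $\frac12$-net of the unit sphere of $W$ with at most $5^{2R(n+1)}$ points. The other conditions are chi-square and sub-Gaussian tail bounds. All $R$ runs fail with probability at most $C_{R,\Lambda}^Re^{-c_\Lambda RN}$. For a large constant $R$, w.h.p. each of the $e^{C_\Lambda N}$ scripts has a good run.

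In a good run write $\mathsf P_V^\perp Y_t=\sqrt N\sum_{s\le t}\hat b_{ts}e_s$. Then $\hat b$ is the Cholesky factor of a matrix whose entries are within $2\zeta$ of those of $\Gamma$. By (7), $\Gamma$ lies in a compact set of positive definite matrices which is independent of $N$ and of the script. Hence $\hat b\to b$ uniformly as $\zeta\to0$.

By symmetry of $\tilde J$, one has $\sqrt N\langle e_r,\tilde Je_s\rangle=\langle g_r,e_s\rangle$ for $r<s$. This gives the identity
$$\begin{aligned}\tilde JY_t={}&\sum_{s\le t}\hat b_{ts}\Big(\mathsf P_s^\perp g_s+\sqrt N\langle e_s,\tilde Je_s\rangle e_s\Big)+\sum_{r<t}\frac{\langle\mathsf P_r^\perp g_r,Y_t\rangle}{\sqrt N}\,e_r\\&+(\tilde J\mathsf P_V+\mathsf P_V\tilde J\mathsf P_V^\perp)Y_t .\end{aligned}$$
The first sum is close to $Z_t$ by condition 1. The second is small by (8) and conditions 1 and 2. The last term has norm at most $9\|\mathsf P_WY_t\|$. Together with the first part of (8), this shows that $\|J(S_t-x_t)-Z_t\|/\sqrt N$ is negligible, up to terms which vanish as $\zeta\to0$ and $N\to\infty$.

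Replace the bracket in (10) by $h_{s,i}$. By (6) the terms with $s=t$ then vanish, and those with $s=t+1$ are at most $(|h_{t+1,i}-h_{t,i}|-\eta/2)_+$. The expectation of this quantity is negligible by (9), since $\delta=\eta^4$ and $|a_{t+1,i}-a_{t,i}|\le2Km/n$. The defect is thus at most $\eta^{46}N$.

The two conditions for a plan follow from (8), (9) and the identity $|S-x|=1-Sx$. ∎

### 4.2 Freezing large fields

The proof of Proposition 4 starts by turning the polygon into a script. Let $B_0$ consist of $B_*$ and the sites with $|(Jv_r)_i|>K/2$ for some $r$. By (J1), $|B_0|\le2N/K$ for large $K$. Let $B_{j+1}$ consist of the sites outside $B_0,\dots,B_j$ at which
$$\big|\big(J(\sigma-(1-\theta)v_r)_{B_j}\big)_i\big|>2^{-j}\quad\text{for some } r .$$
By (J2),
$$\min\{|B_{j+1}|,|B_j|\}\le C'(m+1)\,4^j(|B_j|/N)^{2/3}|B_j| ,$$
where $C'$ depends only on $C_0$. Since $4<16^{2/3}$, induction gives $|B_{j+1}|\le|B_j|/16$ for large $K$. The union $B$ of the $B_j$ has at most $3N/K$ sites.

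Put $w_r=\sigma$ on $B$ and $w_r=(1-\theta)v_r$ outside $B$. Outside $B$ one has $|(Jw_r)_i|\le K/2+2\le K$. Moreover $\|w_r-v_r\|\le(\theta+4K^{-1/2})\sqrt N$, so the new polygon is $\frac34\gamma$-downhill if $K_0$ is large. Round the entries of $w_r$ and $(Jw_r)_{B^c}$ towards zero to the grid $\eta^{50}\mathbb Z$ and interpolate. The result is a script with $\|(Jx_t-a_t)_{B^c}\|_1\le4\eta^{50}N$.

Take its plan from Lemma 6. With $JS_s$ in place of the bracket, the sum (10) is at most $2\eta^{45}N$. Therefore all but $8\eta^{44}N$ pairs $(t,i)$ with $i\in F_t$ satisfy
$$S_{t+1,i}(JS_t)_i\ge\eta/4,\qquad S_{t+1,i}(JS_{t+1})_i\ge\eta/4. \tag{11}$$

### 4.3 Sequential updates

In round $t$, give the sites of $F_t$ independent uniform times in $[0,1]$ and visit them in that order. The *ideal path* flips each visited spin and so leads from $S_t$ to $S_{t+1}$. A visit is *regular* if the ideal flip has $k_i\le-\eta/8$.

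Given that $i$ is visited at time $u$, its ideal field has mean $(1-u)(JS_t)_i+u(JS_{t+1})_i$. The deviation is a sum of independent terms with ranges $2|J_{ij}|$, and $\sum_{j\in F_t}J_{ij}^2\le C\delta^{2/3}=C\eta^{8/3}$ by (J2). By Hoeffding's inequality, a pair obeying (11) is irregular with negligible probability. So for at least half of the choices of orders there are at most $\eta^{40}N$ irregular visits. Fix such a choice.

The *actual path* starts at $S_0$ and makes the same visits. A visited spin which differs from $S_{t+1,i}$ is flipped if $k_i<0$. If it differs and $k_i\ge0$, a *refusal* occurs. With idle steps omitted, the actual path is a descent.

Each round has fewer than $q=\lceil2\eta^{40}N\rceil$ refusals. Otherwise, stop at the $q$-th refusal of the first round in which this fails. Let $E$ be the set of sites refused so far, so that $|E|\le nq$. The difference $\Delta$ of the two paths has always been supported in $E$. At the visit of $i$ it equals its value at the start of the round plus the changes at sites of $E$ visited earlier in the round.

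Both parts of (J2) now show that the sum of $(J\Delta)_i^2$ over the refusals of this round is at most $C(nq/N)^{2/3}nq$. At least $q/2$ of these refusals are regular, and each of those has $|(J\Delta)_i|\ge\eta/8$. Thus
$$\eta^2\le Cn^{5/3}(q/N)^{2/3}\le C\eta^{19},$$
which is false for large $\Lambda$.

During round $t$ the actual path therefore stays within distance $2C_1\delta N+nq$ of $S_t$. Match this round with the corresponding piece of the polygon $(w_r)$. For a point $w$ of that piece, $\|\rho-w\|_1\le N-\|w\|^2+\theta N$. Since $w=(1-\theta)x$ outside $B$, this implies (3).

It remains to count. There are at most $2^{nN}$ possibilities for the sets $F_t'\subset F_t$ of spins actually flipped. These sets determine the end point and the length $\ell=\sum_t|F'_t|$. Given them, one descent arises from at most $\prod_t|F_t|!/|F_t'|!$ choices of orders. Some choice of the sets thus yields at least
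$$2^{-1-nN}\prod_t|F_t'|!\ \ge\ e^{-C_\Lambda N}N^\ell$$
descents, where $j!\ge e^{-N}N^j$ was used. This proves Proposition 4. ∎

## 5 Shadowing of trajectories

A path of constant energy has no energy to spend. The descent obtains it from a slow relaxation in a direction which does not interact with the path.

*Proof of Theorem 1.* Assume $\epsilon<1$ and put $\alpha=\epsilon/12$. Cut the path into $m$ pieces of at most $dN$ steps, where $d=2L/m$. Call their ends $\rho_0,\dots,\rho_m$. For $y\in[\rho_r,\rho_{r+1}]$ and $\Delta=\rho_{r+1}-\rho_r$, property (J2) gives
$$\langle\Delta,Jy\rangle/N\ \ge\ Q(\rho_{r+1})-Q(\rho_r)-|Q(\Delta)|\ \ge\ -\epsilon'-2C_0d^{4/3}.$$
Take $z$ from (J3) and define
$$v_r=(1-\alpha)\rho_r+\frac\alpha2\Big(1+\frac rm\Big)z .$$
These points lie in the cube. For $x\in[v_r,v_{r+1}]$,
$$\langle v_{r+1}-v_r,Jx\rangle/N\ \ge\ \frac{\alpha^2}{4m}-\epsilon'-2C_0d^{4/3}-3\zeta .$$
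Choose $m$ large, and then $\epsilon'$ and $\zeta$ small. The polygon is then $\alpha^2/(8m)$-downhill, and $d\le\epsilon/16$.

Apply Proposition 4 with $\sigma=\rho_0$ and $B_*=\emptyset$. On segment $r$ one has $\|x-\rho_r\|_1\le2(d+\alpha)N$ and $N-\|x\|^2\le2\|x-\rho_r\|_1$. By (3), the descent is then within Hamming distance $(3/K+3\alpha+4d+2\theta)N$ of every configuration of piece $r$. This is at most $\epsilon N$ for large $K$ and small $\theta$. ∎

## 6 Prescribed initial and final states

From here on the couplings are Gaussian.

### 6.1 Exact landing

Proposition 4 leaves a small fraction of the spins in the wrong direction. They are corrected with the help of a reserve of unstable spins, which are flipped so as to turn the fields of the wrong ones. The selection rule is a relaxation method for linear inequalities, in the spirit of [19] and of the perceptron algorithm.

**Lemma 7.** *For each $u>0$ there is $\kappa>0$ with the following property. For each $b>0$ and each sufficiently small $p>0$ there are $\theta_0,C>0$ such that w.h.p. the following holds. Let $\sigma^*$ be any configuration, with fields $k$, and let $U$ be a set of at least $uN$ sites with $k_j\ge b$. Put $f_i=\sigma_i^*(J\sigma_U^*)_i$. There is a configuration $\hat\sigma^*$ within distance $2pN$ of $\sigma^*$ such that $\rho\Rightarrow_C\sigma^*$ whenever the set $G$ on which $\rho$ and $\hat\sigma^*$ differ obeys*
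$$|G|\le\theta_0N,\qquad\|(f_-)_G\|\le\kappa\sqrt N,\qquad\|((k-2pf)_-)_G\|\le\kappa p\sqrt N. \tag{12}$$

*Proof.* Only (J1), (J2) and (J6) are used. They are invariant under $J_{ij}\to\sigma_i^*J_{ij}\sigma_j^*$, so one may assume $\sigma^*=\mathbf 1$. Take $c\le1$ from (J6) and put $c_1=c^2/600$, $\kappa=c_1^2/48$. Throughout, $\theta_0$ is small in terms of $p$.

*Choice of the reserve.* For a unit vector $\lambda$ let $U_\lambda=\{j\in U:(J\lambda)_j\ge c_1/\sqrt N\}$. Suppose that $\lambda\ge0$ is supported in a set $G$ obeying (12). Then $\sum_{j\in U}(J\lambda)_j=\langle\lambda,f\rangle\ge-\kappa\sqrt N$. With (J6) this gives $\sum_{j\in U}((J\lambda)_j)_+\ge c\sqrt N/4$. The same sum is at most $c_1\sqrt N+3|U_\lambda|^{1/2}$. Hence $|U_\lambda|\ge c_1N$.

For a fixed support of size $j$, the sets $U_\lambda$ have VC dimension at most $j+1$. By Sauer's lemma, supports of size at most $\theta_0N$ produce only $\exp(O(\theta_0\log(1/\theta_0))N)$ different sets.

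Form the reserve $A$ by keeping each site of $U$ independently with probability $p$. Put $\xi=J\mathbf 1_A-pf$, so that $\mathbb E\xi_i^4\le3(\sum_jJ_{ij}^2)^2\le243$. By the inequalities of Chernoff and Markov, with probability at least $1/3$,
$$|A|\le2pN,\qquad\sum_i\xi_i^4\le500N,\qquad|A\cap U_\lambda|\ge pc_1N/2 .$$
The last bound holds simultaneously for all of the above sets with $|U_\lambda|\ge c_1N$. Fix such an $A$ and let $\hat\sigma^*=\mathbf 1-2\,\mathbf 1_A$.

Starting from $\rho$, only flips from $-1$ to $+1$ will be made. The set $W$ of negative spins stays in $A\cup G$, so $|W|\le3pN$. The current field is $h=k-2J\mathbf 1_W$, and a spin of $W$ may be flipped if $h_j>0$. Call $j\in W\cap A$ *blocked* otherwise. A blocked spin has $(J\mathbf 1_W)_j\ge b/2$. For small $p$, the number of blocked spins is at most
$$4b^{-2}\|J_{WW}\|^2|W|\le c_1|W|/24\le pc_1N/8. \tag{13}$$

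*Correction in rounds.* Let $G_r$ be the set of negative spins outside $A$ at the start of round $r$, and let $g=|G_r|\ge1$. Let $\lambda$ be the vector with entries $(2-h_i)_+$ on $G_r$ and zero elsewhere. Initially $h=k-2pf-2\xi+J(\rho-\hat\sigma^*)$. By (12),
$$\|\lambda\|\le\big(\kappa p+10\theta_0^{1/4}+8\theta_0^{1/2}\big)\sqrt N\le2\kappa p\sqrt N .$$

As long as $\|\lambda\|>\sqrt g/4$, flip an unblocked negative spin $j\in A\cap U_{\lambda/\|\lambda\|}$. By (J2), the new vector $\lambda'$ obeys
$$\|\lambda'\|^2\le\|\lambda\|^2-\frac{4c_1\|\lambda\|}{\sqrt N}+4C_0^2\Big(\frac{2g}N\Big)^{2/3}\le\|\lambda\|^2-\frac{2c_1\|\lambda\|}{\sqrt N}.$$
Each such flip lowers $\|\lambda\|$ by at least $c_1/\sqrt N$.

Once $\|\lambda\|\le\sqrt g/4$, at most $g/16$ sites of $G_r$ have $h_i<1$. Flipping any subset of $G_r$ changes $h$ on $G_r$ by a vector of norm at most $2\|J_{G_rG_r}\|\sqrt g\le\sqrt g/4$. At most $g/16$ entries of this vector have modulus 1 or more. So $\lceil g/2\rceil$ spins of $G_r$ can be flipped one after the other, with at least $g/4$ choices each time. The next round starts with $|G_{r+1}|\le g/2$ and $\|\lambda\|\le\sqrt g/2$.

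The number of reserve spins used in all rounds is at most
$$\frac{\sqrt N}{c_1}\Big(2\kappa p\sqrt N+\sum_r\tfrac12|G_r|^{1/2}\Big)\le\frac{3\kappa pN}{c_1}=\frac{pc_1N}{16}.$$
At most $\theta_0N\le pc_1N/16$ spins of $A$ were positive from the start. Together with (13), this leaves at least $pc_1N/4$ choices whenever a reserve spin is needed.

*Completion.* After the last round $W\subset A$. By (13), at least half of the spins of $W$ can be flipped at every later step, until $\sigma^*$ is reached. All descents constructed have the same length $\ell\le N$, the distance from $\rho$ to $\sigma^*$. Along each of them, the product of the numbers of choices is at least $e^{-CN}N^\ell$, by $j!\ge e^{-N}N^j$. There are therefore at least that many descents. ∎

### 6.2 Removal of uphill stretches

Let $w(s)$, $0\le s\le m$, be a polygon with vertices at integer $s$, such that
$$q_0=Q(w(0))\ge1/6,\qquad Q(w(s))\ge q_0+\alpha s. \tag{14}$$
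Its ends can be joined by a downhill polygon whose margin and number of segments depend only on $\alpha$ and $m$. To see this, put
$$x(s)=\Big(\frac{q_0+\alpha s/2}{Q(w(s))}\Big)^{1/2}w(s).$$
The factor lies in $[1/3,1]$, so the curve stays in the cube. It starts at $w(0)$, and $Q(x(s))=q_0+\alpha s/2$. On each segment the first two derivatives of $x$ are bounded in the maximum norm. On a short chord of parameter length $d$, the left side of (2) is thus $(\alpha d/2+O(d^2))N$. A fine inscribed polygon is therefore downhill. So is the final segment from $x(m)$ to $w(m)$, since the factor at $s=m$ is bounded away from 1.

Under the hypotheses of Theorem 2, this yields a downhill polygon from $\sigma$ to $\sigma^*$ with uniform constants.

*Case (b).* One may assume $Q(\sigma)\ge1/6$, since otherwise (a) applies. Cut the path into pieces of between $dN$ and $2dN$ steps and join their ends. By (J2), $Q$ deviates from its linear interpolation by at most $Cd^{4/3}s(1-s)$ at parameter $s$ of a chord. For small $d$, (14) holds with $\alpha=\epsilon d/2$.

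*Case (a).* By (J4) and (J1), a configuration with $Q<0.23$ has at least $c^2N/36$ spins with $k_i\le-c/2$. Flip $\lfloor dN\rfloor$ of them. For a small constant $d$, the resulting segment is $cd/4$-downhill by (J2), and $Q$ changes by less than $10^{-4}$. Repeating this leads, in a bounded number of segments, through a configuration $\rho$ with $1/6\le Q(\rho)\le0.167$ to a configuration $\rho'$ with $Q(\rho')\ge0.23$.

Take $z$ from (J3) for $\rho'$ and $\sigma^*$, with $\zeta=10^{-3}$. Append the segments $[\rho',z]$ and $[z,\sigma^*]$. On them
$$Q\ \ge\ \frac{0.23\cdot0.63}{0.23+0.63}-\frac\zeta4\ >\ 0.168 .$$
The part of the polygon from $\rho$ onwards thus satisfies (14) with a constant $\alpha>0$, and it can be replaced by a downhill polygon.

### 6.3 Proof of Theorem 2

Metastable states have $Q\ge0.23$ by (J4). By Section 6.2 there is a $\gamma$-downhill polygon from $\sigma$ to $\sigma^*$ with a bounded number of segments.

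At the starting point, (2) gives $\sum_i(k_i(\sigma))_-\ge\gamma N/2$. Hence at least $\gamma^2N/144$ spins have $k_i(\sigma)\le-\gamma/4$. Apply Lemma 7 to $-J$, to $\sigma$ and to this set of spins, and call the resulting configuration $\hat\sigma$. A descent for $-J$, read backwards, is a descent for $J$.

If $\sigma^*$ is metastable, apply Lemma 7 to $J$ and $\sigma^*$ with $u=1/2$ and $U=\{j:k_j\ge b\}$. By (J5), $b$ can be chosen with $|U^c|\le\kappa^2N/36$. Then $f=k-y$ with $\|y\|\le\kappa\sqrt N/2$, and $k-2pf=(1-2p)k+2py$. Since $k\ge0$, the last two conditions of (12) hold for every $G$. If $\sigma^*$ is not metastable, put $\hat\sigma^*=\sigma^*$.

Replace the ends of the polygon by $\hat\sigma$ and $\hat\sigma^*$. For small $p$ it remains $\gamma/2$-downhill. Let $B_*$ be the set where one of the vectors $k,f$ belonging to $\sigma$ exceeds $K$ in modulus. It has at most $18N/K^2\le N/K$ sites. Proposition 4, with $B$ frozen at the values of $\hat\sigma$, gives $\rho\Rightarrow_C\rho'$.

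By (3), $\rho$ differs from $\hat\sigma$ on at most $2\theta N$ sites, none of them in $B_*$. Likewise $\rho'$ differs from $\hat\sigma^*$ on at most $(3/K+2\theta)N$ sites. Choose first $K$ large and then $\theta$ small. Then (12) holds at the start, so $\sigma\Rightarrow_C\rho$. In the metastable case it also holds at the end, so $\rho'\Rightarrow_C\sigma^*$. Otherwise $\rho'$ is within $\epsilon N$ of $\sigma^*$. Concatenation completes the proof. ∎

## 7 Optimization by descent

*Proof of Theorem 3.* The vector $z$ of (J3) is the sign vector of one of boundedly many eigenvectors, see Appendix A. The polygons, the set $B$, the script and the corrections in Lemma 7 are given by explicit polynomial procedures. A plan is found by performing the $R$ runs of Lemma 6 and testing each. W.h.p. this succeeds for all scripts at once, so the script may depend on $J$.

The runs need the numbers $b_{ts}$, $\omega_t$ and the single site expectations. These depend on the script only through the type of the site and the frequencies of the finitely many site types. Section 3 applies unchanged to any frequency vector for which $B$ has weight at most $1/2$ and the energy condition of a script holds. In Lemma 6 the frequencies enter only through the expectations in condition 2, where errors of order $\zeta$ are tolerated. A finite net of admissible frequency vectors therefore suffices. The required numbers form a table independent of $N$.

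The reserves and the orders of Section 4.3 are suitable with probability bounded away from zero. The output can be checked in polynomial time, and these choices are repeated up to $N$ times. This proves the first assertion.

The fully magnetized state has energy $O(1)$ in probability and so satisfies (a). Let $\sigma^*$ be the output of the given algorithm. If $H(\sigma^*)>-0.23N$, replace it by a vector $z$ from (J3), which has lower energy. Theorem 2 with accuracy $(\epsilon/6)^2$ gives a descent to energy at most $H(\sigma^*)+\epsilon N$. ∎

Montanari [9] proved the following. Assume that at all sufficiently low temperatures the support of the Parisi measure is an interval $[0,q_*]$. Then for each $\epsilon>0$ an algorithm with $C(\epsilon)N^2$ operations finds w.h.p. a configuration with $H\le(1-\epsilon)\min H$. Full replica symmetry breaking is the subject of the recent preprint [20]; it is kept as a hypothesis here.

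Under this hypothesis, Theorem 3 gives an order of updates, computable in polynomial time, for which a quench from the fully magnetized state comes within $\epsilon N$ of the ground state energy after $O(1)$ flips per site. The energy gap between quench and annealing reported in [1] is then not enforced by the zero temperature rule.

## Appendix A: Properties of the coupling matrix

Property (J1) follows from $\|J\|\to2$ [21].

**(J2).** For $|E|=j$, a net argument gives $\mathbb P(\|J_{EE}\|>y)\le2\cdot9^je^{-cNy^2}$. Take $y=C(j/N)^{1/3}$ and sum over the at most $(eN/j)^j$ sets and over $j$. The sum tends to zero for large $C$.

For the triangular part, split $E$ into halves. The norm is at most that of the off-diagonal block plus the larger of the norms of the two remaining triangles. Iteration produces a geometric series, which only changes the constant.

**(J3), Gaussian case.** Let $u_1,\dots,u_R$ be the top eigenvectors of $\tilde J$, with $R$ fixed, and put $z_a=\mathrm{sgn}\,u_a$ as in [22]. The eigenvector matrix is Haar distributed and independent of the spectrum. Hence $\langle z_a,u_a\rangle^2/N\to2/\pi$, and $\langle z_a,z_{a'}\rangle/N\to0$ for $a\ne a'$.

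Given $u_a$, the remaining component of $z_a$ has a uniform direction in the basis of the other eigenvectors. It contributes $o(N)$ to the energy. The top eigenvalues tend to 2, so $Q(z_a)\to2/\pi>0.636$.

The Gram matrix of the $z_a$ has norm at most $2N$. Therefore $\sum_{a,r}\langle z_a,J\rho_r\rangle^2\le18(m+1)N^2$. If $R>18(m+1)/\zeta^2$, one of the $z_a$ is as required.

**(J4) and (J5).** These are annealed estimates of the Tanaka-Edwards type [23]. For fixed $\sigma$, the vector $k$ is centered Gaussian with covariance $\frac{N-2}NI+\frac1N\mathbf 1\mathbf 1^T$. Any $j$ of its entries have a joint density at most $C(2\pi)^{-j/2}$. So (J5) fails with probability at most $C4^Nb^{sN}$, which tends to zero for small $b$.

Put $\alpha=1/0.46$ and let $\beta>\alpha$. The indicator of the set $\{\sum k_i\le0.46N,\ \sum(k_i)_-\le cN\}$ is at most
$$\exp\Big(N+\beta cN-\sum_i[\alpha k_i+\beta(k_i)_-]\Big).$$
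Its volume is thus at most $[e^{1+\beta c}(0.46+(\beta-\alpha)^{-1})]^N$. Since $2\cdot0.46\,e<\sqrt{2\pi}$, a union bound over $\sigma$ proves (J4), with $\beta$ large and then $c$ small.

**(J6).** Fix a unit vector $\lambda$ with at most $uN/4$ nonzero entries. Outside its support, the variables $\sqrt N(J\lambda)_j$ are independent standard Gaussians. More than $uN/4$ of them lie in $[-b,b]$ with probability at most $2^Nb^{uN/4}$, which is below $e^{-N}$ for small $b$. Otherwise $\|(J\lambda)_U\|_1\ge bu\sqrt N/2$ for all $|U|\ge uN$.

For small $c$, nets of mesh $bu/12$ on the unit spheres of all supports of size at most $cN$ have together at most $e^{N/2}$ points. A union bound and (J1) complete the proof.

## Appendix B: Non-Gaussian couplings

Consider a function $\Phi(J)=\max_\alpha\min_\beta\max_\mu f_{\alpha\beta\mu}(J)$. Each index is assumed to run over a nonempty set of at most $e^{CN}$ elements, which may depend on the preceding indices but not on $J$. Each $f_{\alpha\beta\mu}$ is assumed to be affine, with the coefficient of every $J_{ij}$ bounded by a constant. If $\Phi\le aN$ w.h.p. for Gaussian couplings, then for every $\zeta>0$ one has $\Phi\le(a+\zeta)N$ w.h.p. for sub-Gaussian couplings.

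This follows from Lindeberg's method, as in [24]. Replace each maximum or minimum by $\pm y^{-1}\log\sum e^{\pm y(\cdot)}$, with a large constant $y$. The resulting function $\tilde\Phi$ differs from $\Phi$ by at most $3CN/y$. Its first three derivatives in a single coupling are bounded by a constant. For a smooth cutoff $\varphi$, the third derivative of $\varphi(\tilde\Phi/N)$ is therefore $O(1/N)$. The first two moments of the two laws agree, so exchanging the couplings one at a time changes $\mathbb E\varphi(\tilde\Phi/N)$ by $O(N^2\cdot N^{-3/2}\cdot N^{-1})$. This tends to zero, and the assertion follows.

For Lemma 6, take the maximum over scripts of the minimum over plans of (10). Plans are defined without reference to $J$, and they exist for large $N$ by the Gaussian proof. The defect is the maximum, over subsets of its terms, of their sum without positive parts.

For (J3), take
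$$\Phi=\max_{\rho_0,\dots,\rho_m}\ \min_z\ \max_{r,\pm}\big\{0.636N-NQ(z),\ \pm\langle z,J\rho_r\rangle\big\}.$$
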